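# Sharp convergence rates of tensor Galerkin projection for the discrete Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the convergence bounds of Beckermann, Kressner and Tobler can be improved for their model problem, the $d$-dimensional finite difference Laplacian with $n$ points per direction and a rank-one right-hand side. For any $k<n/2$ poles that are nonpositive or infinite, at least one of them infinite, the underlying discrete rational extremal problem is solved up to an explicit absolute factor. For fixed $d$ and $n^{1/3}\ll k\ll n$, it follows that extended Krylov subspaces of dimension $k$ have worst-case relative energy error $\exp(-(1+o(1))\sqrt{k^3/n})$. The best single shift, alternating with $\infty$, multiplies this exponent by $\sqrt2$. When $d\le n$ grows and $\log d\ll\log(1/\varepsilon)\ll n$, the known rate for an optimized single shift is asymptotically best possible down to the accuracy $\varepsilon=e^{-\pi\sqrt d}$, and we determine the faster optimal rate beyond it.

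Linear system, Kronecker product structure, rational Krylov subspaces, superlinear convergence, lower bounds.

15A24, 41A20, 65F10.

## 1 Introduction

We consider the linear system

$$\mathcal Ax=c,\qquad \mathcal A=\sum_{\mu=1}^d I^{\otimes(d-\mu)}\otimes A\otimes I^{\otimes(\mu-1)},\qquad c=c_d\otimes\cdots\otimes c_1\neq0, \tag{1}$$

where $d\ge2$, $N=n+1$ and $A=N^2\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$. For $d=2$ this is a Lyapunov equation. The eigenvalues of $A$ are

$$\lambda_j=\beta\sin^2\frac{j\pi}{2N},\qquad j=1,\dots,n,\qquad \beta:=4N^2,$$

so that $\mathcal A$ has condition number $\kappa=\lambda_n/\lambda_1\sim4n^2/\pi^2$.

Given poles $z_1=\infty$ and $z_2,\dots,z_k\in\overline{\mathbb C}$ outside the spectrum of $A$, put $Q(z)=\prod_{z_i\ne\infty}(z-z_i)$ and

$$\mathcal K_\mu=\{R(A)c_\mu:R\in\mathcal P_{k-1}/Q\},$$

with $\mathcal P_l$ the polynomials of degree at most $l$. The Galerkin approximation $\widetilde x\in\mathcal K_d\otimes\cdots\otimes\mathcal K_1$ minimizes the error in the energy norm $\|\cdot\|_{\mathcal A}$. With $r=c-\mathcal A\widetilde x$, define

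$$E=\sup_c\frac{\|x-\widetilde x\|_{\mathcal A}}{\|x\|_{\mathcal A}},\qquad E^{\rm res}=\sup_c\frac{\|r\|_2}{\|c\|_2},$$

where $c$ ranges over the vectors in (1). The poles do not depend on $c$. If $k$ is even and the poles alternate between $\infty$ and $\sigma$, we write $E(\sigma)$. The case $\sigma=0$ gives extended Krylov subspaces.

Building on [3, 17, 18], Beckermann, Kressner and Tobler [7] bounded the residual for general Kronecker sums in terms of fields of values. For (1) with fixed $d$, their convergence factors are $e^{-(1+o(1))L}$ with

$$L=k\sqrt{2\pi/n}\quad\text{for }\sigma=0,\qquad L=k\,(2\pi\sqrt d/n)^{1/3}\quad\text{for their optimized shift }\sigma_{\rm opt}.$$

This suggests that optimizing the shift reduces the number of steps from order $n^{1/2}$ to order $n^{1/3}$. However, Experiment 2 in [7] reports much faster convergence for $\sigma=0$ than predicted, even with a right-hand side designed to be difficult. Agreement with the bound was obtained there only for a different matrix.

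It is well known that a discrete spectrum can accelerate convergence. The effect has been quantified by constrained energy problems for conjugate gradients [8], for ADI [4] and, closest to our setting, for rational and extended Krylov approximations of matrix functions by Beckermann and Güttel [5]. These are $n$th root asymptotics with $k$ proportional to $n$. They do not resolve the range $k=o(n)$, where the logarithm of the error turns out to be $o(k)$ for a single shift. For polynomials, Beckermann and Helart [6] proved non-asymptotic upper bounds that account for outlying eigenvalues. Their bounds are sharp up to a constant when the remaining eigenvalues are replaced by an interval, which does not give a lower bound for a given matrix.

Our main result, Theorem 3.3, is such a lower bound for $A$. It holds for all choices of $k<n/2$ nonpositive or infinite poles with $z_1=\infty$, and it determines the relevant extremal quantity within a factor $8000$. Its proof rests on an inequality for weighted polynomials that we derive from last passage percolation.

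As a consequence, let $n\to\infty$, $2\le d\le n$ and $\log d\ll\Lambda\ll n$. The smallest $k$ for which the worst-case error $E$ is at most $e^{-\Lambda}$ satisfies

$$k\sim(n\Lambda^2)^{1/3}\quad\text{for }\sigma=0,\qquad k\sim\Lambda\Big(\frac{n}{2\max\{\Lambda,\pi\sqrt d\}}\Big)^{1/3}\quad\text{for the best }\sigma\in\mathbb C. \tag{2}$$

Thus extended Krylov subspaces already achieve the order $n^{1/3}\asymp\kappa^{1/6}$, and this order cannot be improved. For $\Lambda\ge\pi\sqrt d$, the best shift saves only a factor $2^{1/3}$. For $\Lambda\le\pi\sqrt d$, the rate of [7] for $\sigma_{\rm opt}$ is optimal, including its constant.

Section 2 reduces the analysis to a discrete extremal problem, which is estimated from both sides in Section 3. Section 4 treats the three families of subspaces considered in [7], and Section 5 relates the results to the experiments reported there.

## 2 Reduction to a discrete extremal problem

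Let $k<n$. For $s>0$, define

$$\Gamma(s)=\min_{\substack{P\in\mathcal P_k\\ P(-s)=1}}\ \max_{1\le j\le n}\Big|P(\lambda_j)\frac{Q(-s)}{Q(\lambda_j)}\Big|. \tag{3}$$

If $Q(-s)\ne0$, then $1/\Gamma(s)$ is the norm of the functional $R\mapsto R(-s)$ on $\mathcal P_k/Q$, equipped with the maximum norm on the spectrum. By the Hahn–Banach theorem there are numbers $\ell_j$, real if $Q$ is real, such that

$$R(-s)=\sum_{j=1}^n\ell_jR(\lambda_j)\quad\text{for all }R\in\mathcal P_k/Q,\qquad\sum_{j=1}^n|\ell_j|=\frac1{\Gamma(s)}. \tag{4}$$

Let $\Sigma$ be the set of all sums of $d-1$ eigenvalues, with repetitions allowed, and set

$$\underline\gamma=\max_{s\in\Sigma}\Gamma(s),\qquad\overline\gamma=\sup_{s\in\operatorname{conv}\Sigma}\Gamma(s).$$

The next proposition combines known arguments. The choice of right-hand side follows Greenbaum [14], and the use of nested projections follows Shi [19, Section 4].

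**Proposition 2.1.** *The following statements hold.*

*(a)* $\underline\gamma\le E\le\min\{\sqrt d\,\overline\gamma,\ \sqrt{d\kappa}\,\underline\gamma\}$ *and* $\underline\gamma\le E^{\rm res}\le\sqrt\kappa\,E$.

*(b) If each $c_\mu$ is a unit vector whose coordinates in an orthonormal eigenbasis of $A$ all have modulus at least $\delta$, then $\|r\|_2\ge\delta^d\underline\gamma$.*

*Proof.* We work in the eigenbasis of $A$. Fix $s=\lambda_{j_2}+\dots+\lambda_{j_d}$ with $Q(-s)\ne0$, and suppose that $\eta:=\prod_{\mu\ge2}(c_\mu)_{j_\mu}\ne0$. The mode-1 fibre of $\widetilde x$ with indices $j_2,\dots,j_d$ lies in $\mathcal K_1$. Hence the same fibre of $r$ equals $\eta R(A)c_1$ for some $R\in\mathcal P_k/Q$ with $R(-s)=1$. This proves (b).

Now let $c_2,\dots,c_d$ be the corresponding eigenvectors, and put $w_j=\Gamma(s)|\ell_j|$. Then $\sum_jw_j=1$, and (4) gives

$$\Gamma(s)\le\sum_jw_j|R(\lambda_j)|\le\Big(\sum_jw_j|R(\lambda_j)|^2\Big)^{1/2}.$$

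The last expression is the relative residual if $(c_1)_j^2=w_j$, and the relative energy error if $(c_1)_j^2=w_j(\lambda_j+s)$. This proves the lower bounds in (a).

For the upper bounds, note that $(A+sI)^{-1}c_\mu$ can be approximated from $\mathcal K_\mu$ with relative error at most $\Gamma(s)$ in every coordinate. If $Q(-s)=0$, the vector lies in $\mathcal K_\mu$. Otherwise use the function $(1-R(z))/(z+s)\in\mathcal P_{k-1}/Q$, where $R$ is extremal and $R(-s)=1$.

Let $x^{(\mu)}$ be the Galerkin approximation in which only the first $\mu$ modes are restricted. Use Ritz bases in the modes below $\mu$ and eigenbases in those above. Each mode-$\mu$ fibre of $x^{(\mu-1)}$ is then a multiple of $(A+sI)^{-1}c_\mu$ with $s\in\operatorname{conv}\Sigma$, and the squared energy norm is a sum over these fibres. Therefore

$$\|x^{(\mu-1)}-x^{(\mu)}\|_{\mathcal A}\le\overline\gamma\,\|x^{(\mu-1)}\|_{\mathcal A}\le\overline\gamma\,\|x\|_{\mathcal A}.$$

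These $d$ differences are $\mathcal A$-orthogonal, so $E\le\sqrt d\,\overline\gamma$.

Similarly, the Euclidean projector $\Pi_\mu$ onto $\mathcal K_\mu$ in mode $\mu$ satisfies $\|x-\Pi_\mu x\|_2\le\underline\gamma\|x\|_2$. These projectors commute, so $\|x-\Pi_1\cdots\Pi_dx\|_2\le\sqrt d\,\underline\gamma\|x\|_2$. The two remaining inequalities follow by equivalence of norms. □

The lower bounds use only that $\widetilde x$ belongs to the tensor product subspace. They therefore also apply to minimal residual methods.

**Remark 2.2.** For $\lambda,s>0$ and $z\in\mathbb C$, we have $|\lambda-z|\le\lambda+|z|$ and $|s+z|\ge\big|s-|z|\big|$. By (3), replacing a pole $z$ by $-|z|$ does not increase $\Gamma(s)$. Lower bounds for nonpositive poles thus extend to complex poles.

## 3 Two-sided bounds for rational Krylov subspaces

In this section, all poles lie in $(-\infty,0]\cup\{\infty\}$ and $Q(-s)\ne0$. For $0\le\alpha<\beta$, the Green function of $\overline{\mathbb C}\setminus[\alpha,\beta]$ is

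$$g_\alpha(z,y)=\log\Big|\frac{v_\alpha(z)+v_\alpha(y)}{v_\alpha(z)-v_\alpha(y)}\Big|,\qquad v_\alpha(z)=\sqrt{\frac{\alpha-z}{\beta-z}},\quad v_\alpha(\infty)=1,$$

for $z,y\in(-\infty,\alpha)\cup\{\infty\}$. We set $g_\alpha(z,y)=0$ for $y\in[\alpha,\beta]$ and define

$$S_\alpha(s)=\sum_{i=1}^kg_\alpha(-s,z_i)-H_\alpha(s),\qquad H_\alpha(s)=\sum_{j=1}^ng_\alpha(-s,\lambda_j). \tag{5}$$

The first sum is the exponent of [7] for the interval $[\alpha,\beta]$, and $H_\alpha$ accounts for the eigenvalues below $\alpha$. We begin with an auxiliary upper bound, a rational counterpart of [6, Corollary 1.6].

**Lemma 3.1.** *For every $\alpha\in[0,\beta)$, we have $\Gamma(s)\le e^{2-S_\alpha(s)}$.*

*Proof.* Let $\phi$ be a real Möbius map with $\phi(-s)=\infty$ and $\phi([\alpha,\beta])=[-1,1]$, and let $\nu$ be the arcsine probability measure on $[-1,1]$. Then

$$\int\log|y-\phi(z)|\,d\nu(y)=g_\alpha(-s,z)-\log2.$$

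With $\ell_j$ from (4), write

$$F(y)=\sum_j\frac{\ell_j}{y-\phi(\lambda_j)}=\frac{P(y)}{\prod_j(y-\phi(\lambda_j))}.$$

Taking $R=1$ in (4) shows that $P$ is monic of degree $n-1$. Taking $R=(\phi(z_i)-\phi)^{-l}$, with $l$ up to the multiplicity of $z_i$, shows that $P$ vanishes at $\phi(z_1),\dots,\phi(z_k)$, counting multiplicities. The Green function is nonnegative at the remaining zeros, so

$$\int\log|F|\,d\nu\ge S_\alpha(s)+\log2.$$

Boole's identity [9] states that, for $a_j\ge0$ and real $y_j$, the set of real $y$ with $|\sum_j a_j/(y-y_j)|>t$ has length $2\sum_j a_j/t$. Put $M=1/\Gamma(s)$. Splitting $F$ according to the signs of the $\ell_j$, we see that $\{|F|>2Mt\}$ has length at most $2/t$.

A subset of $[-1,1]$ of length $l$ has $\nu$-measure at most $\frac2\pi\arccos(1-l/2)\le\sqrt{l/2}$. Hence $\nu\{|F|>2Mt\}\le t^{-1/2}$, and

$$\int\log|F|\,d\nu\le\log(2M)+\int_1^\infty t^{-3/2}\,dt=\log(2M)+2.$$

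Comparing the two estimates proves the claim. □

For the lower bound we need a polynomial that cancels the poles, is small on the spectrum and is large at $-s$. The next lemma supplies it. It is an $L^2$ relative of [6, Theorem 1.3], where the uniform norm is treated by a different method, with a constant bounded by $e^{15383}$. We write $\|\cdot\|$ for the $L^2$ norm on the unit circle with normalized arc length.

**Lemma 3.2.** *Let $\rho_0,\dots,\rho_p\in[0,1)$ and $h(\zeta)=\prod_{i=1}^p(1-\rho_i\zeta)$, and let $K$ be an integer with*

$$K\ge\sum_{i=0}^p\frac{2\rho_i}{1-\rho_i}.$$

*Then there is $f\in\mathcal P_K$ with nonnegative coefficients such that*

$$\|hf\|=1,\qquad h(\rho_0)f(\rho_0)\ge\big(e(1-\rho_0^2)\big)^{-1/2}.$$

*Proof.* We first estimate a Toeplitz determinant. Say that $X\sim\operatorname{Geo}(y)$ if $\mathbb P(X\ge l)=y^l$ for $l=0,1,\dots$. Given $y_1,\dots,y_q\in[0,1)$, take independent $W_{ij}\sim\operatorname{Geo}(y_iy_j)$. Let $G$ be the maximal sum of the $W_{ij}$ along an up-right lattice path from $(1,1)$ to $(q,q)$. Let $D_l$ be the $l\times l$ Toeplitz determinant with symbol $\prod_i|1+y_i\zeta|^2$, with $D_0=1$. Replacing $\zeta$ by $-\zeta$ does not change $D_l$. Gessel's identity [13] and the RSK correspondence give the known formula

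$$F(l):=\mathbb P(G\le l)=D_l\prod_{i,j=1}^q(1-y_iy_j), \tag{6}$$

see [1, 16]. We claim that

$$F(K)\ge e^{-1}\qquad\text{for all integers }K\ge\sum_{i=1}^q\frac{2y_i}{1-y_i}. \tag{7}$$

The sum in (7) is an upper bound for $\mathbb EG$, by the standard comparison with a stationary model [2, 12], which we recall. Set $\widehat G(0,0)=0$, and give $\widehat G$ independent increments along both axes, the $i$th increment being $\operatorname{Geo}(y_i)$. For $i,j\ge1$, let

$$\widehat G(i,j)=W_{ij}+\max\{\widehat G(i-1,j),\widehat G(i,j-1)\}.$$

If $X,Y$ are the increments on the bottom and left edges of cell $(i,j)$, those on its top and right edges are $W_{ij}+(X-Y)^+$ and $W_{ij}+(Y-X)^+$. For independent $X\sim\operatorname{Geo}(y_i)$ and $Y\sim\operatorname{Geo}(y_j)$, the variable $\min\{X,Y\}$ is $\operatorname{Geo}(y_iy_j)$ and independent of $X-Y$. The new pair therefore has the same law as $(X,Y)$. Adding one cell at a time, the increments along each down-right staircase remain independent with their original laws. Thus $\mathbb EG\le\mathbb E\widehat G(q,q)=\sum_i2y_i/(1-y_i)$.

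The ratio $D_{l+1}/D_l$ is the least squared weighted norm of a monic polynomial of degree $l$. Multiplication by $\zeta$ shows that it is nonincreasing in $l$. The piecewise linear interpolant of $\log F$ is therefore concave and nondecreasing. With $F(-1)=0$, Jensen's inequality gives

$$\log F(K)\ge\mathbb E\log F(G)=\sum_{l\ge0}\big(F(l)-F(l-1)\big)\log F(l)\ge\int_0^1\log t\,dt=-1.$$

This proves (7).

Now let $D_l,F$ belong to the list $\rho_1,\dots,\rho_p$, and let $D_l^+,F^+$ belong to $\rho_0,\dots,\rho_p$. Computing Gram determinants in the basis $1,(\zeta-\rho_0),\dots,\zeta^{K-1}(\zeta-\rho_0)$ gives

$$\min\{\|hf\|^2:f\in\mathcal P_K,\ f(\rho_0)=1\}=D_{K+1}/D_K^+.$$

By (6) and (7),

$$\max_{0\neq f\in\mathcal P_K}\frac{|h(\rho_0)f(\rho_0)|^2}{\|hf\|^2}=\frac{F^+(K)}{(1-\rho_0^2)F(K+1)}\ge\frac1{e(1-\rho_0^2)}.$$

A maximizer has coefficient vector $M^{-1}(1,\rho_0,\dots,\rho_0^K)^T$, where $M$ is the Gram matrix of $h,\zeta h,\dots,\zeta^Kh$. Conjugating $M$ by $\operatorname{diag}((-1)^i)$ gives $Z^TZ$, where $Z$ represents multiplication by $\prod_{i\ge1}(1+\rho_i\zeta)$. As $Z$ is a product of nonnegative bidiagonal matrices, all minors of $Z^TZ$ are nonnegative. By Cramer's rule, $M^{-1}$ has nonnegative entries. □

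We can now show that Lemma 3.1 is sharp for an explicit choice of $\alpha$. Put $z_0=-s$, and let $\alpha(s)$ be the smallest $\alpha\ge0$ such that

$$\sum_{i=0}^k\frac1{v_\alpha(z_i)}\le n. \tag{8}$$

For $k<n/2$ this number exists, since the sum decreases to $k+1<n$ as $\alpha\to\beta$. If $\alpha(s)>0$, equality holds in (8), and $z_1=\infty$ gives $n\le1+k\sqrt{\beta/\alpha(s)}$. In all cases,

$$\frac{\alpha(s)}\beta\le\Big(\frac k{n-1}\Big)^2\le\frac14. \tag{9}$$

**Theorem 3.3.** *Let $1\le k<n/2$, $z_1=\infty$ and $z_2,\dots,z_k\in(-\infty,0]\cup\{\infty\}$. For every $s>0$ with $Q(-s)\neq0$,*

$$10^{-3}\,e^{-S_{\alpha(s)}(s)}\le\Gamma(s)\le8\,e^{-S_{\alpha(s)}(s)}.$$

*Proof.* Only the lower bound remains. Let $R\in\mathcal P_k/Q$ satisfy $|R(\lambda_j)|\le1$ for all $j$. We construct a polynomial $T$ with $RT\in\mathcal P_{n-1}$ and then interpolate $RT$ at all eigenvalues. This is a finite version of the duality between constrained and weighted energy problems [10].

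*Step 1: the multiplier.* Write $\alpha=\alpha(s)$ and $\Delta=(\beta-\alpha)/4$, and substitute

$$z=z(\zeta)=\frac{\alpha+\beta}2-\Delta(\zeta+\zeta^{-1}),\qquad|\zeta|\le1.$$

For $\rho\in(0,1)$, we have

$$z(\zeta)-z(\rho)=\frac\Delta\rho(1-\rho\zeta)(1-\rho/\zeta),\qquad v_\alpha(z(\rho))=\frac{1-\rho}{1+\rho},\qquad g_\alpha(z(\rho),z(\zeta))=\log\Big|\frac{1-\rho\zeta}{\zeta-\rho}\Big|. \tag{10}$$

Let $\rho_0\in(0,1)$ correspond to $-s$, and let $\rho_1,\dots,\rho_m\in(0,1)$ correspond to the finite poles. With $J=n-1-k$, condition (8) reads

$$J\ge\sum_{i=0}^m\frac{2\rho_i}{1-\rho_i},\qquad\text{with equality if }\alpha>0. \tag{11}$$

Set $q(\zeta)=\prod_{i=1}^m(1-\rho_i\zeta)$. By (11), Lemma 3.2 applies at the point $\rho_0$ with $h=(1-\rho_0\zeta)q^2$ and $K=2J$. With the resulting $f$, define

$$T(z)=q(\zeta)q(1/\zeta)\big[\zeta^{-J}f(\zeta)+\zeta^Jf(1/\zeta)\big].$$

This is a real polynomial in $z$ of degree at most $J+m\le n-2$. It is divisible by $Q$, and $RT\in\mathcal P_{n-1}$. We factor it as

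$$T=\frac{B(\zeta)u(\zeta)}{1-\rho_0\zeta},\qquad B=\zeta^{-J-m}\prod_{i=1}^m\frac{\zeta-\rho_i}{1-\rho_i\zeta},\qquad u=h(\zeta)\big[f(\zeta)+\zeta^{2J}f(1/\zeta)\big].$$

The polynomial $u$ satisfies $\|u\|\le2$. Since $f$ has nonnegative coefficients, $u(\rho_0)\ge h(\rho_0)f(\rho_0)$. Hence

$$|T(-s)|\ge e^{-1/2}(1-\rho_0^2)^{-3/2}|B(\rho_0)|. \tag{12}$$

*Step 2: the size of $T$ on the spectrum.* On $[\alpha,\beta]$ we have $|B|=1$. Suppose that $\alpha>0$ and $z\in[0,\alpha]$, so that $\max_{i\ge0}\rho_i\le\zeta\le1$. By (10), the inequality $\operatorname{artanh}(v/w)\ge w^{-1}\operatorname{artanh}v$ for $0\le v\le w\le1$ becomes

$$0\le\frac{\zeta-\rho_i}{1-\rho_i\zeta}\le\zeta^{(1+\rho_i)/(1-\rho_i)}.$$

Equality in (11) then gives

$$|B|\le\zeta^{-2\rho_0/(1-\rho_0)}\le\rho_0^{-2\rho_0/(1-\rho_0)}\le e^2.$$

Let $d\omega=dz/(\pi\sqrt{z(\beta-z)})$ on $[0,\beta]$. On $[\alpha,\beta]$, this measure is dominated by the arcsine measure of that interval, so $\int_\alpha^\beta|u|^2d\omega\le4$. On $[0,\alpha)$, we have $|u|^2\le4/(1-\zeta^2)\le4/v_\alpha(z)$. If $\alpha>0$, this gives

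$$\int_0^\alpha|u|^2d\omega\le\frac4\pi\int_0^\alpha\frac{dz}{\sqrt{z(\alpha-z)}}=4.$$

By (10), all $z\in[0,\beta]$ satisfy

$$z+\alpha+s\le2\big(\max\{z,\alpha\}+s\big)\le\frac{2\Delta}{\rho_0}|1-\rho_0\zeta|^2.$$

The Chebyshev–Lobatto rule for $\omega$ has nodes $0,\lambda_1,\dots,\lambda_n,\beta$ and positive weights, equal to $1/N$ at the interior nodes. It is exact on $\mathcal P_{2N-1}$. Consequently,

$$\frac1N\sum_jT(\lambda_j)^2(\lambda_j+\alpha+s)\le\int T(z)^2\,(z+\alpha+s)\,d\omega\le\frac{8\Delta}{\rho_0}(1+e^4).$$

Comparing a monotone Riemann sum with its integral also gives

$$\frac1N\sum_j\frac1{\lambda_j+\alpha+s}\le\int\frac{d\omega}{z+\alpha+s}\le\frac1{\sqrt{(\alpha+s)(\beta+s)}}=\frac{\rho_0}{\Delta(1-\rho_0^2)}.$$

By the Cauchy–Schwarz inequality,

$$\frac1N\sum_j|T(\lambda_j)|\le\Big(\frac{8(1+e^4)}{1-\rho_0^2}\Big)^{1/2}. \tag{13}$$

*Step 3: interpolation.* For $z=\beta\sin^2(\theta/2)$, let $U(z)=\sin(N\theta)/\sin\theta$. This polynomial has degree $n$ and zeros $\lambda_j$, and $|U'(\lambda_j)|=N\beta/(2\lambda_j(\beta-\lambda_j))$. Lagrange's formula yields

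$$|R(-s)T(-s)|\le|U(-s)|\sum_j\frac{|T(\lambda_j)|}{|U'(\lambda_j)|(\lambda_j+s)}\le|U(-s)|\,\frac{2\beta}{\beta+s}\cdot\frac1N\sum_j|T(\lambda_j)|. \tag{14}$$

On $(\alpha,\beta)$, we have

$$|U|\le\frac\beta{2\sqrt{(z-\alpha)(\beta-z)}}=\frac\beta{2\Delta|1-\zeta^2|}.$$

Divide the polynomial $\zeta^n(1-\zeta^2)U(z(\zeta))$ by the Blaschke factors of the eigenvalues below $\alpha$. The maximum principle gives

$$|U(-s)|\le\frac{\beta\,\rho_0^{-n}e^{-H_\alpha(s)}}{2\Delta(1-\rho_0^2)}. \tag{15}$$

There are $k-m$ infinite poles, and $n-J-m=k-m+1$. Therefore

$$\rho_0^{-n}e^{-H_\alpha(s)}/|B(\rho_0)|=\rho_0^{-1}e^{S_\alpha(s)}.$$

When (12)–(15) are combined, the powers of $1-\rho_0^2$ cancel, leaving

$$|R(-s)|\le\sqrt{8e(1+e^4)}\ \frac{\beta^2}{\Delta\rho_0(\beta+s)}\ e^{S_\alpha(s)}.$$

Finally, $\rho_0(\beta+s)=\Delta(1+\rho_0)^2\ge\Delta$, and $\beta/\Delta\le16/3$ by (9). The factor in front of the exponential is thus less than $990$. □

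Together with Proposition 2.1 (a), this determines $E$ within a factor $8000\sqrt{d\kappa}$ for every such set of poles, including the cyclic ADI shifts of [7, Remark 4.5].

## 4 Application to specific choices of poles

Let $s_0=(d-1)\lambda_1=\min\Sigma$. For standard Krylov subspaces, the convergence factor of [7, Corollary 4.1] is attained up to a constant.

**Corollary 4.1.** *Let $k<n/2$ and let all poles be infinite. Then*

$$\min\{E,E^{\rm res}\}\ge10^{-4}\Big(\frac{\sqrt{\kappa_R}-1}{\sqrt{\kappa_R}+1}\Big)^k,\qquad\kappa_R=\frac{\lambda_n+s_0}{\lambda_1+s_0}.$$

*Proof.* With $\alpha=\alpha(s_0)$ and $v=v_\alpha(-s_0)$, Theorem 3.3 gives $\Gamma(s_0)\ge10^{-3}\big(\frac{1-v}{1+v}\big)^k$. If $\alpha=0$, then $v^2\le1/\kappa_R$. Otherwise $1/v=n-k\ge k+1$, and the power is at least $(1+2/k)^{-k}\ge e^{-2}$. □

We turn to poles that alternate between $\infty$ and $\sigma$. From now on, the parameters may depend on $n$, and

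$$n\to\infty,\qquad k\text{ is even},\qquad k\to\infty,\qquad k/n\to0,\qquad2\le d\le n. \tag{16}$$

For $\sigma=-\xi^2$ with $\xi\ge0$, abbreviate $v=v_\alpha(-s)$, $v^\circ=v_0(-s)$ and $w=v_\alpha(\sigma)$. Then

$$S_\alpha(s)=k\operatorname{artanh}v+k\operatorname{artanh}\min\Big\{\frac vw,\frac wv\Big\}-H_\alpha(s). \tag{17}$$

To estimate $H_\alpha$, observe that $g_\alpha(-s,\cdot)-g_0(-s,\cdot)$ is harmonic outside $[0,\beta]$. Evaluating it at $\infty$ gives

$$\int g_\alpha(-s,z)\,d\omega(z)=2(\operatorname{artanh}v-\operatorname{artanh}v^\circ).$$

The integrand is nonincreasing in $z$, so $N$ times this integral lies between $H_\alpha(s)$ and $H_\alpha(s)+g_\alpha(-s,0)$. The mean value theorem and $v^2-(v^\circ)^2=\alpha/(\beta+s)$ now show that

$$\frac\alpha{2N(v+v^\circ)}-g_\alpha(-s,0)\le H_\alpha(s)\le\frac\beta{\beta-\alpha}\cdot\frac\alpha{2N(v+v^\circ)}. \tag{18}$$

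The shift enters our estimates through the increasing function

$$\Phi(\xi)=\max_{t\ge\xi}\,(2kt-t^2+\xi^2)=\begin{cases}k^2+\xi^2,&\xi\le k,\\2k\xi,&\xi\ge k.\end{cases}$$

**Lemma 4.2.** *Assume (16) and $\sigma=-\xi^2$ with $0\le\xi=o(n)$. Then*

$$-\log\underline\gamma\le(1+o(1))\sqrt{k\Phi(\xi)/n}+O(1).$$

*Proof.* Put $s_*=N\Phi(\xi)/k$, which has the order $n\max\{k,\xi\}$. Then $n+k^2+\xi^2=o(s_*)$ and $s_*=o(n^2)$. For $j=\lceil\sqrt{s_*}/\pi\rceil$, the point $s=(d-2)\lambda_1+\lambda_j\in\Sigma$ therefore satisfies $s\sim s_*$.

Let $\alpha=\alpha(s)$, which is $O(k^2)$ by (9), and let $t=\sqrt{\alpha+\xi^2}$. We have

$$v\sim v^\circ\sim\frac{\sqrt s}{2N}\to0,\qquad\frac wv=(1+o(1))\frac t{\sqrt s}\to0,\qquad g_\alpha(-s,0)\to0.$$

Both $kt$ and $\alpha$ are $O(\Phi(\xi))$, so (17) and (18) give

$$S_\alpha(s)\le(1+o(1))\frac{k\sqrt s}{2N}+\frac{2kt-\alpha+o(\Phi(\xi))}{2\sqrt s}+o(1).$$

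Now use $2kt-\alpha\le\Phi(\xi)$, $s\sim s_*$ and Theorem 3.3. □

The next result contains extended Krylov subspaces as the case $\tau=0$.

**Corollary 4.3.** *Assume (16) and $\sqrt{k^3/n}\,/\log d\to\infty$. Let $\sigma=-\tau^2k^2$ with $0\le\tau\le\tau_0$ for a fixed $\tau_0<1$. Then*

$$-\log E(\sigma)\sim\sqrt{(1+\tau^2)k^3/n}.$$

*Proof.* Lemma 4.2 and Proposition 2.1 give the lower bound on $E(\sigma)$. For the upper bound, apply Lemma 3.1 with $\alpha=(1-\tau^2)k^2$, so that $w\sim k/(2N)$. Fix $C\ge2$. The following estimates are uniform in $s$, and we may omit $s=-\sigma$, where $\Gamma$ vanishes.

If $s\ge Ck^2$, then $v>w$ and $v^\circ\ge(1-1/C)v$. By (17), (18) and the arithmetic-geometric mean inequality,

$$S_\alpha(s)\ge kv+\frac{(1+\tau^2-1/C-o(1))k^2}{4Nv}\ge\sqrt{\big(1+\tau^2-1/C-o(1)\big)k^3/N}.$$

If $0<s\le Ck^2$, then $v/w\sim\sqrt{\alpha+s}/k$. Hence $y=\min\{v/w,w/v\}$ is bounded below by a positive constant depending on $C$ and $\tau_0$. Since $\alpha\le\min\{\alpha+s,k^2\}$, inequality (18) gives

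$$H_\alpha(s)\le(1+o(1))\frac\alpha{\sqrt{\alpha+s}}\le(1+o(1))ky.$$

As $\operatorname{artanh}y\ge y+y^3/3$, we obtain $S_\alpha(s)\ge k(y^3/3-o(1))$. This eventually exceeds $\sqrt{2k^3/n}=o(k)$.

The assertion follows from $E\le\sqrt d\,\overline\gamma$ on letting $C\to\infty$. □

To optimize over all shifts, define

$$L_1=k\Big(\frac{2\pi\sqrt d}n\Big)^{1/3},\qquad L_2=\sqrt{\frac{2k^3}n},\qquad L=\max\{L_1,L_2\}.$$

Since $\kappa_R\sim4n^2/(\pi^2d)$, the exponent in [7, (33)] is asymptotic to $L_1$. The identity $L_1^3=\pi\sqrt d\,L_2^2$ shows that $L=L_1$ if and only if $L\le\pi\sqrt d$.

**Corollary 4.4.** *Assume (16) and $L/\log d\to\infty$. Then*

$$-\log\inf_\sigma E(\sigma)\sim L,$$

*where $\sigma$ ranges over all complex numbers outside the spectrum of $A$.*

*Proof.* Set $\xi_1=(\pi^2dn/2)^{1/3}$ and $\xi_*=\max\{k,\xi_1\}=o(n)$. Then

$$L_1=k\sqrt{2\xi_1/n}=k\pi\sqrt d/\xi_1,\qquad L=k\sqrt{2\xi_*/n}.$$

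We first show that the exponent $L$ can be reached. Along a subsequence with $L=L_2$, this follows from Corollary 4.3 with $\tau$ arbitrarily close to $1$.

Along a subsequence with $L=L_1$, we have $L\le\pi\sqrt d$, so $d\to\infty$. Take $\sigma=-\xi_1^2$ and $\alpha=0$. Then $H_0=0$, $w\sim\xi_1/(2N)$, and $v\ge(1-o(1))\pi\sqrt d/(2N)$ for $s\ge s_0$. By (17), we have $S_0(s)\ge2k\sqrt w$ if $v>w$, and $S_0(s)\ge kv/w$ if $v<w$. Both bounds are at least $(1-o(1))L_1$, and Lemma 3.1 and Proposition 2.1 apply.

For the converse, Remark 2.2 reduces the task to bounding $\underline\gamma$ from below for $\sigma=-\xi^2$. Fix $\delta>0$. If $\xi\le(1+\delta)\xi_*$, Lemma 4.2 gives

$$-\log\underline\gamma\le(\sqrt{1+\delta}+o(1))L.$$

If $\xi>(1+\delta)\xi_*$, take $s=s_0$ and $\alpha=\alpha(s_0)$, and note that $1/w\le1+2N/\xi$. When $\alpha=0$, we have $v\le\pi\sqrt d/(2N)$. When $\alpha>0$, equality in (8) gives

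$$\frac1v=n-\frac k2-\frac k{2w}\ge n-k-\frac N{1+\delta}.$$

In both cases, $v\le(\pi\sqrt d+C_\delta)/(2N)$ for large $n$, with $C_\delta$ depending only on $\delta$. Since $\sqrt d/\xi_1\to0$, both $v$ and $v/w$ tend to zero. Dropping $H_\alpha\ge0$ in (17), we find

$$S_\alpha(s_0)\le(1+o(1))\frac{k(\pi\sqrt d+C_\delta)}{\xi_*}\le(1+o(1))(L_1+C_\delta).$$

Theorem 3.3 gives $-\log\underline\gamma\le(1+o(1))L$. Letting $\delta\to0$ completes the proof. □

**Remark 4.5.** For fixed $\sigma$ the subspaces are nested, so $E(0)$ and $\inf_\sigma E(\sigma)$ are nonincreasing in even $k$. Applying Corollaries 4.3 and 4.4 at $1\pm\delta$ times the values in (2) proves (2). By Proposition 2.1, both corollaries also hold for $E^{\rm res}$ if the exponent grows faster than $\log n$.

**Remark 4.6.** The upper bounds in Proposition 2.1 and Lemma 3.1 hold for any Hermitian matrix with eigenvalues $0<\lambda_1<\dots<\lambda_n\le\beta$. Take $\sigma=0$, $k=4l<n$, $\alpha=\lambda_{l+1}$ and $\beta=\lambda_n$. Then $H_\alpha(s)\le l\,g_\alpha(-s,0)$, and (17) gives $S_\alpha(s)\ge2l(v+w/v)\ge k\sqrt w$. Thus

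$$E(0)\le8\sqrt d\,\exp\big(-k(\lambda_{l+1}/\lambda_n)^{1/4}\big).$$

The acceleration therefore occurs whenever the eigenvalues grow like a power of their index. We prove matching lower bounds only for the Laplacian.

## 5 Comparison with reported experiments

We report no new computations. The experiments in [7] for the Laplacian use $c=b\otimes\cdots\otimes b$ with two unit vectors $b$. One is a normalized Gaussian vector, and the other has eigenvector coordinates proportional to $1/\lambda_j$. For large $n$, all eigenvector coordinates have modulus at least $n^{-3}$ in both cases, with probability tending to one in the first.

Let $d$ be fixed and $(n\log^2n)^{1/3}\ll k\ll n$. Proposition 2.1, Lemma 4.2 and Corollary 4.3 show that, for each such right-hand side, extended Krylov subspaces give

$$\|r\|_2=\exp\big(-(1+o(1))\sqrt{k^3/n}\big).$$

No rank-one right-hand side has an asymptotically smaller exponent. This accounts, in the limit of large $n$, for the observation in Experiment 2 that changing $b$ does not restore the predicted rate. For a sense of scale, at $n=200$ and $k=40$ the convergence factor in [7, Corollary 4.2] is about $8\cdot10^{-4}$, while the leading term above is about $2\cdot10^{-8}$.

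For fixed $d$, the shift $\sigma_{\rm opt}$ of [7] is negative and of order $n^{2/3}$. In the same range of $k$ it corresponds to $\tau\to0$ in Corollary 4.3, so it has the same leading exponent as $\sigma=0$. Its advantage appears in high dimensions: by (2), the optimal saving in steps is $(2\pi\sqrt d/\Lambda)^{1/3}$ when $\Lambda\le\pi\sqrt d$.

## 6 Conclusions

For the discrete Laplacian and $k<n/2$ nonpositive or infinite poles with $z_1=\infty$, we have solved the extremal problem behind tensor Galerkin projection up to an absolute factor. This settles, in the ranges stated in Section 4, how far the three explicit rates of [7] can be improved for this problem. The rate for standard Krylov subspaces is attained. The exponent for extended Krylov subspaces [11, 20] improves from $k\sqrt{2\pi/n}$ to $\sqrt{k^3/n}$, and no further. The rate for an optimized shift is best possible down to accuracy $e^{-\pi\sqrt d}$, beyond which the optimal exponent is $\sqrt{2k^3/n}$. Poles chosen adaptively from the right-hand side, as surveyed in [15], are not covered by our worst-case bounds.

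## References

[1] J. Baik and E. M. Rains. Algebraic aspects of increasing subsequences. *Duke Math. J.*, 109:1–65, 2001.

[2] M. Balázs, E. Cator, and T. Seppäläinen. Cube root fluctuations for the corner growth model associated to the exclusion process. *Electron. J. Probab.*, 11:1094–1132, 2006.

[3] B. Beckermann. An error analysis for rational Galerkin projection applied to the Sylvester equation. *SIAM J. Numer. Anal.*, 49:2430–2450, 2011.

[4] B. Beckermann and A. Gryson. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constr. Approx.*, 32:393–428, 2010.

[5] B. Beckermann and S. Güttel. Superlinear convergence of the rational Arnoldi method for the approximation of matrix functions. *Numer. Math.*, 121:205–236, 2012.

[6] B. Beckermann and T. Helart. On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871.

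[7] B. Beckermann, D. Kressner, and C. Tobler. An error analysis of Galerkin projection methods for linear systems with tensor product structure. *SIAM J. Numer. Anal.*, 51:3307–3326, 2013. Numbering refers to the preprint of July 2, 2013.

[8] B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39:300–329, 2001.

[9] G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Philos. Trans. Roy. Soc. London*, 147:745–803, 1857.

[10] P. D. Dragnev and E. B. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.*, 72:223–259, 1997.

[11] V. Druskin and L. Knizhnerman. Extended Krylov subspaces: approximation of the matrix square root and related functions. *SIAM J. Matrix Anal. Appl.*, 19:755–771, 1998.

[12] E. Emrah. Limit shapes for inhomogeneous corner growth models with exponential and geometric weights. *Electron. Commun. Probab.*, 21, 2016.

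[13] I. M. Gessel. Symmetric functions and P-recursiveness. *J. Combin. Theory Ser. A*, 53:257–285, 1990.

[14] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.

[15] S. Güttel. Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection. *GAMM-Mitt.*, 36:8–31, 2013.

[16] K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.*, 209:437–476, 2000.

[17] L. Knizhnerman and V. Simoncini. Convergence analysis of the extended Krylov subspace method for the Lyapunov equation. *Numer. Math.*, 118:567–586, 2011.

[18] D. Kressner and C. Tobler. Krylov subspace methods for linear systems with tensor product structure. *SIAM J. Matrix Anal. Appl.*, 31:1688–1714, 2010.

[19] T. Shi. A parallel factored ADI method for Sylvester tensor equations in the tensor-train format. arXiv:2612.29616, 2026.

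[20] V. Simoncini. A new iterative method for solving large-scale Lyapunov matrix equations. *SIAM J. Sci. Comput.*, 29:1268–1288, 2007.
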